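\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Null controllability with density-dependent growth]{Global Null Controllability of an Age- and Size-Structured Diffusive Population with Density-Dependent Growth}
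\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a population structured by age, size and position whose individuals grow at speed $g(P)$, where $P(x,t)$ is a weighted local density. The system is quasilinear, and freezing $P$ leads to equations of Kolmogorov type, which need not be null controllable. We prove that every $L^2$ initial state is nevertheless joined to zero by a controlled solution. The control acts in an arbitrary open part of the habitat and in a box of juvenile ages and sizes, subject to a geometric condition of the kind used in the linear theory. The control time is explicit and does not depend on the initial state.

We assume that the nonlinearities are bounded and regular, that $g$ is bounded away from zero, and that mortality is analytic in the controlled sizes. The weight is regular, is compatible with the birth kernel, vanishes near the maximal age and size, and is not zero on the box. The initial state and the size distribution of newborns may be rough. No sign constraint is imposed. The proof uses the nonlinearity: we first make growth uneven in space, which smooths the juveniles in size, and then make it almost uniform, which allows them to be removed.
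\end{abstract}

\maketitle

\section{Introduction and main results}

Age advances at the same speed for every individual, whereas size responds to the environment: where a population is crowded, its members grow slowly. This feedback is a principal reason for introducing size as a structuring variable \cite{MD,CS}. In a spatial model crowding is local, so the speed of growth becomes an unknown function of position and time. We ask whether such a population can still be driven to zero by a localized control.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. Let $A$ and $S$ be the maximal age and size, and put
\[
\cO=(0,A)\times(0,S),\qquad E=L^2(\cO),\qquad K=L^2(\Omega;E).
\]
We consider the following nonlinear version of Webb's model \cite{Webb}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_ty+\partial_ay+g(P)\,\partial_sy-\Delta y+\big(\mu_1(a)+\mu_2(s)+\mu_3(P)\big)y=mu,\\
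&\partial_\nu y=0\ \text{ for }x\in\partial\Omega,\qquad y(x,a,0,t)=0,\qquad y|_{t=0}=y_0,\\
&y(x,0,s,t)=\beta_0(P)\int_\cO\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,da\,d\hat s,\\
&P(x,t)=\int_\cO w(a,s)\,y(x,a,s,t)\,da\,ds .
\end{aligned}\right.
\end{equation}
Here $y(x,a,s,t)$ is the population density and $w$ measures the competitive effect of an individual. The control is $u$, and $m$ is the characteristic function of $\omega\times\cR$, where $\omega\subset\Omega$ is any nonempty open set and
\[
\cR=(a_1,a_2)\times(s_1,s_2),\qquad 0\le a_1<a_2<A,\quad 0\le s_1<s_2\le S.
\]
Let $\cT$ be the space of Lipschitz functions on $\overline\cO$ that vanish near $\{a=A\}\cup\{s=S\}$, and set $\cB v(a,\hat s)=\int_0^S\beta(a,\hat s,s)v(0,s)\,ds$. Our hypotheses are the following.

\begin{itemize}
\item[(H1)] The functions $g,\mu_3,\beta_0$ are nonnegative, bounded and Lipschitz on $\R$. Moreover $g$ is $C^3$, is not constant, and satisfies $0<g_-\le g\le g_+$.
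\item[(H2)] The rates $\mu_1,\mu_2$ are nonnegative and locally Lipschitz on $[0,A)$ and $[0,S)$ respectively, and $\mu_2$ is real analytic on $(s_1,s_2)$.
\item[(H3)] The kernel $\beta\ge0$ is bounded and measurable. It vanishes for $a<\hat a$, where $a_2\le\hat a<A$.
\item[(H4)] We have $w\in C^2(\overline\cO)\cap\cT$, $w\not\equiv0$ on $\cR$, and $\cB w\in\cT$.
\end{itemize}

The mortalities may blow up at $A$ and $S$. The condition $\cB w\in\cT$ holds for every kernel if $w(0,\cdot)=0$. It also holds if $\beta(\cdot,\cdot,s)\in\cT$ uniformly in $s$. In neither case is any regularity in the size of the newborn required.

Solutions are defined in Section~\ref{s2}. Put $S_1=s_1/g_-$ and $S_2=(S-s_2)/g_-$. Our main result is the following.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H4)}, $S_1<a_2$ and $a_1+S_2<\hat a$. Let
\begin{equation}\label{time}
T>\max\{A-a_2+S_1,\,S_2\}+\max\{a_1+S_2,\,S_1\}.
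\end{equation}
Then for every $y_0\in K$ there exist a control $u\in L^\infty(\Omega\times(0,T);E)$ and a solution $y$ of \eqref{sys} such that $y(T)=0$.

If in addition $y_0\in L^\infty(\Omega;E)$, and $\beta$ is uniformly Lipschitz in $\hat s$ and vanishes for $\hat s$ near $S$, then $y$ is the only solution corresponding to $(y_0,u)$.
\end{theorem}

Theorem~\ref{main} follows from a statement in arbitrarily short time. For a given function $P(x,t)$, let $U_P(t,t')$ be the evolution operator of the linear system formed by the first three lines of \eqref{sys} with $u=0$.

\begin{theorem}\label{elim}
Assume \textup{(H1)--(H4)}. Let $\cR'\Subset\cR$ be open, $y_0\in K$ and $T>0$. There exist a control $u\in L^\infty(\Omega\times(0,T);E)$ and a solution $y$ of \eqref{sys}, with local density $P$, such that
\[
y(T)=U_P(T,0)\big(\one_{\cO\setminus\cR'}\,y_0\big).
\]
\end{theorem}

In words, the individuals initially in $\cR'$ are removed exactly, in the whole habitat, and no trace of the control is left except through its past effect on $P$.

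\begin{remark}
(1) If all sizes are controlled, the geometric conditions hold automatically and \eqref{time} reads $T>A-a_2+a_1$.

(2) For the linear model with $g\equiv1$, Simpor\'e and Biccari \cite[Theorem 1.1]{SB} assume $T_0<\min\{a_2,\hat a\}-a_1$ and $T>A-a_2+T_0+T_1$, where $T_0=\max\{s_1,S-s_2\}$ and $T_1=\max\{a_1+S-s_2,s_1\}$. When $g_-=1$ and $a_2\le\hat a$, these conditions on the box and on the time imply ours. Thus the nonlinearity requires no extra time compared with their bound.

(3) A growth term $\partial_s(\gamma(s)g(P)y)$, with $\gamma$ smooth and positive on $[0,S]$, reduces to \eqref{sys} with the size $\int_0^sd\sigma/\gamma(\sigma)$ and the unknown $\gamma y$. The hypotheses are then read in the new variable.
\end{remark}

Controllability of age-structured models with diffusion was studied by Ainseba and Ani\c ta \cite{AA} and by Hegoburu and Tucsnak \cite{HT}. Maity, Tucsnak and Zuazua \cite{MTZ} localized the control in both age and space by applying heat observability along characteristics. Size was added by Fragnelli and Yamamoto \cite{FY} and in \cite{SB,SEB,Sim}, with a growth rate that is constant or depends on size alone. Nonlinear birth terms are treated in \cite{ST}. Olive \cite{Ol} recently handled the nonlocal terms that come from linearizing a density-dependent model without diffusion. Variable growth and nonlinear rates are both listed as open directions in \cite[Section 5]{SB}, which is our starting point. Density-dependent growth appears in optimal harvesting without a space variable, see for instance \cite{WY}. We know of no earlier null controllability theorem in which growth depends on the local density.

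The usual method for a nonlinear problem is to freeze $P$, control the linear system for every $P$, and find a fixed point. It meets a real obstruction here. For frozen $P$, a cohort no longer solves a heat equation, but an equation of Kolmogorov type,
\begin{equation}\label{kol}
\partial_tf+p(x,t)\,\partial_sf-\Delta f=\one_\omega u,\qquad p=g(P).
\end{equation}
Take $p=x^k$ on $(-1,1)$, with Dirichlet conditions, periodic $s$, and an interval $\omega$ away from $0$. Then \eqref{kol} has a positive minimal control time if $k=2$, and is not null controllable in any time if $k$ is large \cite{Be,BHHR}. The obstruction comes from large frequencies $\xi$ in size, and only the product $\xi p$ matters. It is therefore not removed by making the variations of $p$ small.

The contributions of this paper are as follows.
\begin{itemize}
\item We use $P$ as an auxiliary control, in the spirit of Coron's return method \cite{Co}. For a short time we make $p$ nondegenerate, which damps the frequency $\xi$ by a factor $e^{-\rho|\xi|^{1/2}}$, with $\rho>0$ possibly very small. Later we make $p$ almost constant. Removing the frequency $\xi$ then costs $\exp(C\|\nabla p\|_\infty^{1/2}|\xi|^{1/2})$, which is less than what was gained. Smoothing and removal thus take place under two different growth profiles.
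\item For data of Gevrey regularity in size, we construct controls for \eqref{kol} that are compactly supported in size, even when $p$ is only bounded and measurable. The construction is a series in which the Carleman parameter increases from each term to the next.
\item The resulting theorem is global and holds in every space dimension.
\end{itemize}

Section~\ref{s2} studies the model with a prescribed density. Section~\ref{s3} proves an observability inequality and controls smooth size profiles. Section~\ref{s4} establishes the smoothing effect of uneven growth. The two theorems are proved in Section~\ref{s5}, and Section~\ref{s6} lists open questions.

\section{The population model with a prescribed density}\label{s2}

Hypotheses (H1)--(H4) are in force from now on. We write $|\cdot|_E$ for the norm of $E$ and $e^{t\Delta}$ for the Neumann heat semigroup. For $E$-valued functions, $\|\cdot\|_\infty$ is the essential supremum of $|\cdot|_E$. For $v\in E$ we set $y^v=\int_\cO vy\,da\,ds$.

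Let $I=[t_0,t_1]$ and let $P$ be a real measurable function on $\Omega\times I$. The \emph{frozen system} consists of the first three lines of \eqref{sys}, with initial time $t_0$.

\begin{definition}
Let $y_0\in K$ and $u\in L^2(I;K)$. A solution of the frozen system is a weakly continuous map $y:I\to K$ with $y(t_0)=y_0$ such that, for every $v\in\cT$, the function $y^v$ is the weak solution of
\begin{equation}\label{mom}
(\partial_t-\Delta)y^v=y^{\partial_av-(\mu_1+\mu_2)v}+g(P)\,y^{\partial_sv}-\mu_3(P)\,y^v+\beta_0(P)\,y^{\cB v}+(mu)^v,\qquad\partial_\nu y^v=0 .
\end{equation}
It is a solution of \eqref{sys} if $P=y^w$, and a \emph{free solution} if also $u=0$. A \emph{growth curve} is a Lipschitz curve $(a(t),s(t))$ in $\overline\cO$ with $a'=1$ and $g_-\le s'\le g_+$.
\end{definition}

Solutions on consecutive intervals can be concatenated.

\begin{proposition}\label{lin}
The frozen system has a unique solution, with the following properties.

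\textup{(a)} There is $C$, independent of $P$ and uniform for intervals of bounded length, such that
\begin{equation}\label{dom}
|y(t)|_E^2\le Ce^{(t-t_0)\Delta}|y_0|_E^2+C\int_{t_0}^te^{(t-r)\Delta}|u(r)|_E^2\,dr\quad\text{a.e. in }\Omega .
\end{equation}

\textup{(b)} If $u=0$, then $y(t)$ is carried by the end points of growth curves that start either at time $t_0$ in the $(a,s)$-support of $y_0$, or on $\{a=0\}$ at a time in the support of the birth term.

\textup{(c)} If $y_0$ and $u$ range over bounded sets and $P$ is arbitrary, then $y^w$ stays in a compact subset of $L^2(\Omega\times I)$. If $P_k\to P$ in $L^2$, $y_{0,k}\rightharpoonup y_0$ and $u_k\rightharpoonup u$, then $y_k(t)\rightharpoonup y(t)$ for every $t$, and $y_k^w\to y^w$ in $L^2$.
\end{proposition}

\begin{proof}
First replace the birth term by a given $B\in L^2(\Omega\times(0,S)\times I)$. A solution is given by the method of characteristics in Feynman--Kac form. Let $X$ be the reflected Brownian motion generated by $\Delta$, started at $x$. For each path, solve the transport problem in $(a,s)$ for $t_0\le r\le t$, with $P$, $B$ and $mu$ evaluated at $(X_{t-r},r)$ and with initial value $y_0(X_{t-t_0})$. Then $y(x,\cdot,\cdot,t)$ is the expectation of the final value. The $L^2$ estimate for transport and Jensen's inequality give \eqref{dom}, with $\|B\|^2_{L^2(0,S)}$ added to $|u|_E^2$. The characteristics are growth curves, which gives (b).

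This solution is unique. Indeed, let $y$ have zero data and extend it by zero to negative $a$ and $s$. Let $\varphi(a,s)\ge0$ be smooth, nonincreasing in each variable, and zero near $a=A$ and near $s=S$. On $\Omega\times\R^2\times I$ we have
\[
(\partial_t+\partial_a+g(P)\partial_s-\Delta)(\varphi y)=\big(\partial_a\varphi+g(P)\partial_s\varphi-(\mu_1+\mu_2+\mu_3(P))\varphi\big)y .
\]
Convolution in $(a,s)$ commutes with the operator on the left, which justifies the energy identity. Hence $\|\varphi y(t)\|_K$ is nonincreasing, and $y=0$.

The true birth term satisfies $\|B\|_{L^2(0,S)}\le C|y|_E$ pointwise. Picard iteration and Gronwall's lemma therefore give existence, uniqueness and \eqref{dom}.

For (c), the right side of \eqref{mom} is bounded in $L^2$, so $y^w$ stays in a compact set by the Aubin--Lions lemma. By \eqref{mom}, the $y_k$ are equicontinuous for the weak topology of $K$. Every limit point satisfies \eqref{mom}, because the coefficients are bounded and converge in measure. Uniqueness identifies the limit.
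\end{proof}

All our controlled stages have the following form.

\begin{definition}
An \emph{insertion} of $z\in K$ on $I$ is a solution of \eqref{sys} on $I$, with $\|u\|_\infty<\infty$, such that
\begin{equation}\label{ins}
y(t_1)=U_P(t_1,t_0)\big(y(t_0)+z\big).
\end{equation}
\end{definition}

\begin{lemma}\label{fix}
Let $y_0,z\in K$ and $M\ge0$, and let $\cC\subset L^2(\Omega\times I)$ be nonempty, closed and convex. Suppose that for each $P\in\cC$ there is a control with $\|u\|_\infty\le M$ for which the frozen solution starting from $y_0$ satisfies \eqref{ins} and $y^w\in\cC$. Then there is an insertion of $z$ starting from $y_0$, with $\|u\|_\infty\le M$. In particular, free solutions exist for every initial state.
\end{lemma}

\begin{proof}
Let $\Lambda(P)\subset\cC$ be the set of all $y^w$ obtained from such controls. It is nonempty and convex. By Proposition~\ref{lin}(c), these sets lie in one compact convex subset of $\cC$. The same proposition and the weak compactness of $\{\|u\|_\infty\le M\}$ in $L^2$ show that $\Lambda$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $P\in\Lambda(P)$. For the last assertion take $z=0$, $M=0$ and $\cC=L^2$.
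\end{proof}

Call a state $y_0$ \emph{regular} if $y_0\in L^\infty(\Omega;E)$, if $y_0^v\in C^{1/2}(\overline\Omega)$ for all $v\in\cT$, and if $y_0^w\in C^{5/2}(\overline\Omega)$ with $\partial_\nu y_0^w=0$. We use the parabolic H\"older space $C^{5/2,5/4}$. Its elements are continuous in time with values in $C^2(\overline\Omega)$, and their gradients are $\frac34$-H\"older in time.

\begin{lemma}\label{reg}
Let $y$ be a free solution on $I$ and let $t'\in(t_0,t_1)$. Then $y(t)$ is regular for $t>t_0$, and $P$ is bounded in $C^{5/2,5/4}(\overline\Omega\times[t',t_1])$ in terms of $\|y_0\|_K$, $t'$ and $I$. If $y_0$ is regular, then $P\in C^{5/2,5/4}(\overline\Omega\times I)$.
\end{lemma}

\begin{proof}
By \eqref{dom} and the $L^1$--$L^\infty$ smoothing of $e^{t\Delta}$, the function $|y|_E$ is bounded away from $t_0$. So each $y^v$, $v\in\cT$, solves a heat equation with bounded source, and belongs to $C^{1/2,1/4}$ away from $t_0$. By (H2) and (H4), the functions $w$, $\partial_sw$, $\partial_aw-(\mu_1+\mu_2)w$ and $\cB w$ all lie in $\cT$. Hence the right side of \eqref{mom} for $v=w$ is in $C^{1/2,1/4}$. The Schauder estimates for the Neumann problem \cite[Chapter IV]{LSU} give the claim. If $y_0$ is regular, each of these steps holds up to $t_0$.
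\end{proof}

\begin{proposition}\label{uniq}
Suppose that $\beta$ is uniformly Lipschitz in $\hat s$ and vanishes for $\hat s$ near $S$. If $\|y_0\|_\infty+\|u\|_\infty<\infty$, then \eqref{sys} has at most one solution.
\end{proposition}

\begin{proof}
Let $y,\tilde y$ be two solutions, with densities $P,\tilde P$. By \eqref{dom}, $\|\tilde y\|_\infty<\infty$. Choose $S'<S$ such that $w$ and $\beta(\cdot,\cdot,s)$ vanish for sizes $\ge S'$, and put $E'=L^2((0,A)\times(0,S'))$. For $s<S'$, the primitive $Y=\int_0^s(y-\tilde y)\,d\sigma$ solves the equation frozen at $P$, with zero data at $t=t_0$ and at $s=0$, and with source
\[
\int_0^s\mu_2'Y\,d\sigma-\big(g(P)-g(\tilde P)\big)\tilde y-\big(\mu_3(P)-\mu_3(\tilde P)\big)\int_0^s\tilde y\,d\sigma .
\]
Integration by parts in size bounds $|P-\tilde P|$ and $\|Y|_{a=0}\|_{L^2(0,S')}$ by $C|Y|_{E'}$. The $E'$ norm of the source has the same bound. The estimate with prescribed births from the proof of Proposition~\ref{lin}, applied on $(0,S')$, and Gronwall's lemma give $Y=0$ there. Hence $P=\tilde P$, and then $y=\tilde y$.
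\end{proof}

\section{An observability inequality and the control of smooth size profiles}\label{s3}

For $f\in K$ whose $(a,s)$-support is compact in $\cR$, write
\[
f=\sum_{\xi\in(2\pi/S)\mathbb Z}f_\xi(x,a)e^{i\xi s},\qquad
\|f\|_{\kappa,\rho}^2=\sum_\xi e^{2\rho|\xi|^\kappa}\|f_\xi\|_{L^2}^2 .
\]
Let $\cG^\kappa_\rho$ be the set of such real $f$ with finite norm. We use only $\kappa=\frac12$ and $\kappa=\frac7{10}$. What matters about the second value is that $\frac23<\frac7{10}<\frac34$.

A \emph{Gevrey cutoff} is a real function $\chi\in C_c^\infty(s_1,s_2)$ with $|\chi^{(l)}|\le C^{l+1}l!^{4/3}$ for all $l$. There is one equal to $1$ on any given compact subset of $(s_1,s_2)$. By (H2), $\chi\mu_2$ is again a Gevrey cutoff. The Fourier coefficients of a Gevrey cutoff are $O(e^{-c|\xi|^{3/4}})$. Since $|\xi|^\kappa$ is subadditive, multiplication by it is bounded for $\|\cdot\|_{\kappa,\rho}$, uniformly for bounded $\rho\ge0$.

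An interval $I=[t_0,t_1]$ is \emph{short} for a compact set $\cR_0\subset\cR$ if $|I|\le1$ and the growth curves starting in $\cR_0$ stay in a compact subset of $\cR$ during $I$. Let $z$ be supported in $\cR_0$. By (H3), $f(t)=U_P(t,t_0)z$ then produces no births during $I$. Put $p=g(P)$ and take a Gevrey cutoff $\chi$ equal to $1$ on the sizes reached. Along the lines $a-t=\mathrm{const}$ we have
\begin{equation}\label{modes}
\partial_tf_\xi-\Delta f_\xi+i\xi pf_\xi=-\big((\mu_1+\chi\mu_2+\mu_3(P))f\big)_\xi .
\end{equation}
Let $\mathcal S_\xi(t,t')$ be the evolution operator of the left side, with Neumann conditions. It is a contraction on $L^2(\Omega)$ because $p$ is real. The right side is a bounded perturbation for $\|\cdot\|_{\kappa,\rho}$. Iterating Duhamel's formula gives
\begin{equation}\label{keep}
\|U_P(t,t_0)z\|_{\kappa,\rho}\le C\|z\|_{\kappa,\rho},\qquad t\in I,
\end{equation}
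with $C$ independent of $P$. Thus the radius $\rho$ is never lost, however irregular $P$ may be.

The aim of this section is the following result.

\begin{proposition}\label{control}
There is $c_0=c_0(\Omega,\omega)>0$ with the following property. Let $\rho>0$, let $z\in\cG^\kappa_\rho$ be supported in $\cR_0$, and let $I$ be short for $\cR_0$. Assume either
\begin{itemize}
\item[(i)] $\kappa=\frac7{10}$ and $P$ is any measurable function, or
\item[(ii)] $\kappa=\frac12$ and $\|\nabla_x(g(P))\|_{L^\infty(\Omega\times I)}\le c_0\rho^2$.
\end{itemize}
Then a control with $\|u\|_\infty\le C\|z\|_{\kappa,\rho}$ steers the frozen system from $0$ to $U_P(t_1,t_0)z$. The constant $C$ may depend on $\rho$, $\cR_0$ and $I$, but not on $P$ or $z$.
\end{proposition}

\subsection{The observability inequality}
Take $I=[0,\theta]$ with $\theta\le1$, and nonempty open sets $\omega_0\Subset\omega_1\Subset\omega$. By \cite{FI} there is $\eta_0\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, with $\nabla\eta_0\ne0$ on $\overline\Omega\setminus\omega_0$. Put
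\[
\psi=e^{2\lambda\|\eta_0\|_\infty}-e^{\lambda\eta_0}>0,\qquad \tau(t)=\sigma+\sigma_0\Big(\frac1t+\frac1{\theta-t}\Big).
\]
The parameter $\sigma$ enters additively. Changing $\sigma$ to $\sigma+1$ therefore changes $e^{\tau\psi}$ only by a bounded factor.

\begin{proposition}\label{carl}
There are $\lambda,\sigma_0,C_0\ge1$, depending only on $\Omega,\omega_0,\omega_1$, such that the following holds. Let $L=\pm\partial_t-\Delta+iV+V'$, where $V$ is real, bounded and Lipschitz in $x$, and $V'$ is complex and bounded. If
\begin{equation}\label{sig}
\sigma\ge C_0\big(1+\|\nabla V\|_\infty^{1/2}+\|V'\|_\infty^{2/3}\big),
\end{equation}
then every $q\in C^\infty(\overline\Omega\times I;\mathbb C)$ with $\partial_\nu q=0$ satisfies
\begin{equation}\label{carleman}
\iint_{\Omega\times I}\tau^3e^{-2\tau\psi}|q|^2\le C_0\iint_{\Omega\times I}e^{-2\tau\psi}|Lq|^2+C_0\iint_{\omega_1\times I}\tau^3e^{-2\tau\psi}|q|^2 .
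\end{equation}
\end{proposition}

We follow the two-weight proof of Fursikov and Imanuvilov \cite{FI}. The term $iV$ is kept in the antisymmetric part, as in the one-dimensional estimates of \cite{Be,BHHR}.

\begin{proof}
By symmetry in time we take the sign $+$. The term $V'q$ is absorbed at the end by \eqref{sig}, so we take $V'=0$. Note that $\tau\ge\sigma+\sigma_0$, $|\tau'|\le\tau^2/\sigma_0$ and $|\tau''|\le2\tau^3/\sigma_0^2$.

For each choice of sign put $e_\pm=e^{\pm\lambda\eta_0}$ and $\Phi_\pm=\tau(e_\pm-e^{2\lambda\|\eta_0\|_\infty})$, so that $\Phi_-\le\Phi_+=-\tau\psi$. Omitting the sign, let
\[
v=e^\Phi q,\qquad d=\lambda^2\tau e_\pm|\nabla\eta_0|^2,\qquad k=|\nabla\Phi|^2+\partial_t\Phi,
\]
\[
M_1v=-\Delta v-kv,\qquad M_2v=\partial_tv+2\nabla\Phi\cdot\nabla v+2dv+iVv .
\]
Then $M_1v+M_2v=e^\Phi Lq+(2d-\Delta\Phi)v$. On $\partial\Omega$ the vector $\nabla\Phi$ is normal and $\partial_\nu v=(\partial_\nu\Phi)v$. Integration by parts gives
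\begin{align*}
\re\langle M_1v,M_2v\rangle={}&\iint\Big(2D^2\Phi(\nabla v,\nabla\bar v)+(2d-\Delta\Phi)|\nabla v|^2\Big)
+\iint\Big(\tfrac12\partial_tk+\dv(k\nabla\Phi)-2kd\Big)|v|^2\\
&+\iint\Big(2\re(\bar v\,\nabla d\cdot\nabla v)+\im(\bar v\,\nabla V\cdot\nabla v)\Big)\\
&+\iint_{\partial\Omega\times I}\Big(\tfrac12(\partial_t\partial_\nu\Phi)|v|^2+\partial_\nu\Phi\,\big(|\nabla v|^2-(2|\partial_\nu\Phi|^2+2d+k)|v|^2\big)\Big).
\end{align*}
On $\partial\Omega$, the quantities $v$, $|\nabla v|$, $d$ and $k$ are the same for both signs, whereas $\partial_\nu\Phi_-=-\partial_\nu\Phi_+$. The boundary terms cancel when the two identities are added.

The first two integrands are bounded below, respectively, by
\[
\tau e_\pm\big(\lambda^2|\nabla\eta_0|^2-C\lambda\big)|\nabla v|^2
\quad\text{and}\quad
\tau^3\Big(e_\pm^3\big(\lambda^4|\nabla\eta_0|^4-C\lambda^3\big)-C_\lambda/\sigma_0\Big)|v|^2 .
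\]
Fix $\lambda$ large. For large $\sigma_0$ their sum is at least $c(\tau|\nabla v|^2+\tau^3|v|^2)$ outside $\omega_0$. The modulus of the third integrand is at most
\[
\big(C\tau^{-1}+\|\nabla V\|_\infty\tau^{-2}\big)\big(\tau|\nabla v|^2+\tau^3|v|^2\big).
\]
Also $2\re\langle M_1v,M_2v\rangle\le2\|e^\Phi Lq\|^2+C\|\tau v\|^2$. Taking $\sigma_0$ and $C_0$ large, we obtain
\[
\iint\tau^3e^{-2\tau\psi}|q|^2\le C\iint e^{-2\tau\psi}|Lq|^2+C\iint_{\omega_0\times I}e^{-2\tau\psi}\big(\tau^3|q|^2+\tau|\nabla q|^2\big).
\]
To remove the last gradient, multiply $Lq$ by $\varphi^2\tau e^{-2\tau\psi}\bar q$, where $\varphi\in C_c^\infty(\omega_1)$ equals $1$ on $\omega_0$, integrate and take real parts. The term $iV$ drops out. Young's inequality then bounds $\iint\varphi^2\tau e^{-2\tau\psi}|\nabla q|^2$ by a constant times the two integrals on the right of \eqref{carleman}.
\end{proof}

Write $\|F\|_\sigma=\|e^{\tau\psi}F\|_{L^2(\Omega\times I)}$. Then
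\begin{equation}\label{scale}
\|F\|_{L^2}\le\|F\|_\sigma,\qquad\|F\|_{\sigma+1}\le e^{\|\psi\|_\infty}\|F\|_\sigma .
\end{equation}

\begin{lemma}\label{dual}
Let $L=\partial_t-\Delta+iV+V'$ and $\sigma$ be as in Proposition~\ref{carl}. There is a linear map $F\mapsto(v,\ell)$, for which we write $v=R_\sigma F$, such that
\[
Lv=F+\one_{\omega_1}\ell,\quad\partial_\nu v=0,\quad v(0)=v(\theta)=0,\qquad
\|v\|_\sigma+\|\ell\|_{L^2}\le C\sigma^{-3/2}\|F\|_\sigma .
\]
The constant $C$ does not depend on $\sigma$, $V$ or $V'$.
\end{lemma}

\begin{proof}
Put $\Gamma q=(e^{-\tau\psi}L^*q,\ \one_{\omega_1}\tau^{3/2}e^{-\tau\psi}q)$. By \eqref{carleman} for $L^*$, we have $|\langle F,q\rangle|\le C\sigma^{-3/2}\|F\|_\sigma\|\Gamma q\|_{L^2}$. The Riesz theorem on the closure of the range of $\Gamma$ gives $v$ and $\ell$, linear in $F$, with
\[
\langle v,L^*q\rangle=\langle F+\one_{\omega_1}\ell,q\rangle .
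\]
They satisfy the stated bound because $\tau^{3/2}e^{-\tau\psi}\le C$. Since $q$ is unrestricted at $t=0$ and $t=\theta$, this identity is the weak form of the equation with both end conditions.
\end{proof}

\subsection{Proof of Proposition~\ref{control}}
Take $I=[0,\theta]$. We work along the lines $a-t=\mathrm{const}$ and remove $\mu_1$ by a scalar integrating factor, bounded above and below on the cohorts concerned. The label $a-t$ is then a parameter, over which all $L^2$ norms are also taken. The equation becomes $\mathcal Lf=mu$, with
\[
\mathcal L=\partial_t-\Delta+p\,\partial_s+\mu_2(s)+\mu_3(P).
\]
Let $h$ be the uncontrolled solution starting from $z$. Let $\chi$ be a Gevrey cutoff equal to $1$ on all sizes reached from $\cR_0$ during $I$. Let $\vartheta(t)$ be smooth, equal to $0$ for $t\le\theta/3$ and to $1$ for $t\ge2\theta/3$. Put
\[
F=-\vartheta'h=\sum_\xi F_\xi\,e^{i\xi s}\chi(s).
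\]

\emph{Step 1: one frequency.} Let $L_\xi=\partial_t-\Delta+i\xi p+\mu_3(P)$. We apply Lemma~\ref{dual} with $V=0$ and $V'=i\xi p+\mu_3(P)$ in case (i), and with $V=\xi p$ and $V'=\mu_3(P)$ in case (ii). Let $\sigma=\sigma_\xi$ be the right side of \eqref{sig}. In the two cases,
\[
\sigma_\xi\le C(1+|\xi|^{2/3})\qquad\text{and}\qquad\sigma_\xi\le C+C_0\sqrt{c_0}\,\rho\,|\xi|^{1/2},
\]
respectively. Choose $c_0=(2C_0\|\psi\|_\infty)^{-2}$. Since $F$ is supported in $\theta/3\le t\le2\theta/3$, estimate \eqref{keep} gives in both cases
\begin{equation}\label{Fxi}
\|F_\xi\|_{\sigma_\xi}\le Ce^{-\rho|\xi|^\kappa/2}\|z\|_{\kappa,\rho}.
\end{equation}
We have $\mathcal L(e^{i\xi s}v)=e^{i\xi s}\big(L_\xi v+(p\,\partial_s+\mu_2)v\big)$. Define
\[
v_{\xi,0}=\chi\,R_\sigma F_\xi,\qquad v_{\xi,k}=-R_{\sigma+k}\big[(p\,\partial_s+\mu_2)v_{\xi,k-1}\big]\quad(k\ge1).
\]
Multiplication by $p$ and the operators $R_{\sigma+k}$ act only in $(x,t)$. Hence $v_{\xi,k}$ is a sum of $2^k$ products $v^\flat\chi^\flat(s)$. Here $v^\flat$ does not depend on $s$, and $\chi^\flat$ is obtained from $\chi$ by $k$ operations, each of which is $\partial_s$ or multiplication by $\mu_2$. In particular $\supp\chi^\flat\subset\supp\chi$. Lemma~\ref{dual} and \eqref{scale} give
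\[
\|v^\flat\|_{L^2}\le\|v^\flat\|_{\sigma+k}\le C^{k+1}k!^{-3/2}\|F_\xi\|_\sigma .
\]

We claim that $|\chi^\flat|\le(Ck^{4/3})^k$ for $k\ge1$. For $l\le k$ we have $l!^{4/3}\le k^{l/3}l!$. So at any point of $\supp\chi$, the Taylor polynomials of degree $k$ of $\chi$ and $\mu_2$ are bounded by a fixed constant on a complex disc of radius $ck^{-1/3}$. The value of $\chi^\flat$ at that point depends only on these polynomials. Cauchy's inequality on $k$ nested discs, whose radii differ by $ck^{-4/3}$, proves the claim.

Since $\frac43<\frac32$, it follows that
\[
\sum_{k\ge0}\|\partial_s^lv_{\xi,k}\|_{L^2}\le C_l\|F_\xi\|_{\sigma_\xi}\qquad\text{for every }l.
\]
The corresponding controls from Lemma~\ref{dual} satisfy the same bound.

\emph{Step 2: summation.} Set $f=\vartheta h+\sum_{\xi,k}e^{i\xi s}v_{\xi,k}$. By \eqref{Fxi} and \eqref{keep}, the series converges and
\begin{equation}\label{alls}
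\|\partial_s^lf\|_{L^2}+\|\partial_s^lh\|_{L^2}\le C_l\|z\|_{\kappa,\rho}\qquad\text{for every }l .
\end{equation}
The sum over $k$ telescopes under $\mathcal L$, and $\mathcal L(\vartheta h)=-F$. Therefore $\mathcal Lf$ is an $L^2$ function that vanishes for $x\notin\omega_1$. Moreover $f(0)=0$ and $f(\theta)=h(\theta)$, and the $(a,s)$-support of $f$ is compact in $\cR$.

\emph{Step 3: a bounded control.} We use a cutoff as in \cite{GP}. Let $\varphi\in C_c^\infty(\omega)$ equal $1$ near $\overline{\omega_1}$, and put $f^\sharp=(1-\varphi)f+\varphi\vartheta h$. It has the same end values as $f$, and
\[
u:=\mathcal Lf^\sharp=\varphi\vartheta'h+(2\nabla\varphi\cdot\nabla+\Delta\varphi)(f-\vartheta h)
\]
is supported in $\omega\times\cR$.

Recall the interior estimate for the heat equation: if $v$ and $(\partial_t-\Delta)v$ are locally in $L^q$, then $v$ and $\nabla v$ are locally in $L^{q'}$ whenever $0\le\frac1q-\frac1{q'}<\frac1{n+2}$, up to the final time. It follows from Young's inequality for the heat kernel, so it also holds for Hilbert-valued functions. Extend $f$ by zero for $t<0$. Outside $\overline{\omega_1}$, the function $(\partial_t-\Delta)\partial_s^lf$ is a combination of $f,\dots,\partial_s^{l+1}f$ with coefficients bounded independently of $P$. The same holds for $h$ when $t>0$. Starting from \eqref{alls}, finitely many applications of the interior estimate bound $|f|_E+|\nabla f|_E$ on $\supp\nabla\varphi\times I$, and $|h|_E+|\nabla h|_E$ on $\supp\varphi\times[\theta/3,\theta]$. Hence $\|u\|_\infty\le C\|z\|_{\kappa,\rho}$.

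Finally, take real parts. Since $f^\sharp$ is compactly supported in $\cR$, it produces no births and satisfies the conditions at $a=0$ and $s=0$. It is therefore the required solution of the frozen system.\qed

\medskip
Adding the uncontrolled frozen solution to this one gives \eqref{ins}. Case (i) and Lemma~\ref{fix} with $\cC=L^2$ therefore yield the following.

\begin{proposition}\label{insert}
Let $z\in\cG^{7/10}_\rho$ with $\rho>0$. Starting from any state, $z$ can be inserted on any sufficiently short interval.
\end{proposition}

\section{Smoothing in size by uneven growth}\label{s4}

Let $\eta_1$ solve $-\Delta\eta_1=1$ in $\Omega$, with $\eta_1=0$ on $\partial\Omega$. Choose $P_*$ with $g'(P_*)\ne0$, and let $g^{-1}$ be the local inverse of $g$ there. For a small fixed $\delta_0>0$ set
\begin{equation}\label{eta}
\eta=g(P_*)+\delta_0\eta_1^2,\qquad \Pi=g^{-1}(\eta)\in C^3(\overline\Omega).
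\end{equation}
Then $\partial_\nu\eta=\partial_\nu\Pi=0$. At an interior critical point of $\eta$ we have $\Delta\eta=-2\delta_0\eta_1\ne0$. On $\partial\Omega$ we have $D^2\eta=2\delta_0\nabla\eta_1\otimes\nabla\eta_1$, which is nonzero by Hopf's lemma. Thus
\begin{equation}\label{nondeg}
|\nabla\eta|+|D^2\eta|>0\quad\text{on }\overline\Omega .
\end{equation}

\begin{proposition}\label{mix}
There is $\varepsilon_0>0$ with the following property. Let $z\in K$ be supported in a compact set $\cR_0\subset\cR$, and let $I$ be short for $\cR_0$. Suppose that $p=g(P)\in C^{5/2,5/4}(\overline\Omega\times I)$, $\partial_\nu p=0$, and $\|p(t)-\eta\|_{C^2}\le\varepsilon_0$ for $t\in I$. Then $U_P(t_1,t_0)z\in\cG^{1/2}_\rho$ for some $\rho>0$.
\end{proposition}

This is enhanced dissipation by a shear flow. We adapt the hypocoercive functional of \cite{BW,BCZ} to a bounded domain in $\R^n$ and to limited regularity in time. Time-dependent shears in one variable are treated in \cite{CH}.

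\begin{proof}
We first prove that, for all $\xi$ and all $t'<t$ in $I$,
\begin{equation}\label{decay}
\|\mathcal S_\xi(t,t')\|\le C(t-t')^{-1/2}e^{-c|\xi|^{1/2}(t-t')}.
\end{equation}
This is clear for bounded $\xi$. By conjugation we may assume that $\xi>0$ is large. Put $r=\xi^{-1/4}$, extend $p$ constantly in time beyond $I$, and let $b(t)=r^{-2}\int_t^{t+r^2}\nabla p$. Then
\[
|b-\nabla p|\le Cr^{3/2},\qquad|\partial_tb|\le Cr^{-1/2},\qquad\|b-\nabla\eta\|_{C^1}\le\varepsilon_0,\qquad b\cdot\nu=0 .
\]
Let $\partial_tf=\Delta f-i\xi pf$ with $\partial_\nu f=0$. With norms in $L^2(\Omega)$, define
\[
N=\|f\|,\quad X=r\|\nabla f\|,\quad Y=r^{-1}\big\||b|f\big\|,\quad Z=r^2\|\Delta f\|,\quad W=\big\||b|\,|\nabla f|\big\|,
\]
and $J=\im\int_\Omega\bar f\,b\cdot\nabla f$. Note that $|J|\le XY$.

\emph{Step 1: an uncertainty inequality.} The field $D^2\eta\,b$ vanishes on $\partial\Omega$, because $\nabla\eta_1$ is normal there. By \eqref{nondeg}, if $\varepsilon_0$ is small,
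\[
\dv(D^2\eta\,b)=D^2\eta:\nabla b+\nabla\Delta\eta\cdot b\ge c-C|b| .
\]
Multiplying by $|f|^2$ and integrating by parts gives $cN^2\le CXY+CrNY$. Hence
\begin{equation}\label{unc}
N^2\le C(XY+r^2Y^2).
\end{equation}

\emph{Step 2: the functional.} Since $b\cdot\nu=0$,
\[
\frac{dJ}{dt}=\im\int\bar f\,\partial_tb\cdot\nabla f+\im\int\partial_t\bar f\,\big(2b\cdot\nabla f+(\dv b)f\big).
\]
The potential contributes $\xi\int p\dv(b|f|^2)=-\xi\int b\cdot\nabla p\,|f|^2$ to the last integral. Let a dot denote $r^2d/dt$, and put $\mathcal N=r^{1/2}N(X+Y)$. This formula and the usual energy identities give
\begin{align*}
(N^2)^{\displaystyle\cdot}&=-2X^2,&
(X^2)^{\displaystyle\cdot}&\le-2Z^2+2XY+C\mathcal N,\\
(Y^2)^{\displaystyle\cdot}&\le-W^2+CN^2+C\mathcal N,&
\dot J&\le-Y^2+Z(2W+CN)+C\mathcal N .
\end{align*}
Let $\mathcal E=N^2+\epsilon^2(X^2+Y^2)+\epsilon^3J$. For small $\epsilon$, \eqref{unc} gives $N^2\le\mathcal E\le C(X^2+Y^2)$. Also $\epsilon^3Z(2W+CN)\le\epsilon^2(Z^2+W^2+N^2)$. Using \eqref{unc} again,
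\[
\dot{\mathcal E}\le-2X^2-\epsilon^3Y^2+C\epsilon^2XY+Cr^{1/2}(X^2+Y^2).
\]
Fix $\epsilon$ small and then take $r$ small. We obtain $\dot{\mathcal E}\le-X^2-\frac12\epsilon^3Y^2\le-c\,\mathcal E$.

Suppose $t-t'\ge r^2$. By the identity for $N^2$, there is $t''\in(t',t'+r^2)$ with $X(t'')\le N(t')$. Then $\mathcal E(t'')\le Cr^{-2}N(t')^2$, and so
\[
\|\mathcal S_\xi(t,t')\|\le Cr^{-1}e^{-c(t-t')/r^2}.
\]
This also holds for $t-t'\le r^2$, since $\mathcal S_\xi$ is a contraction. As $r^{-1}e^{-c(t-t')/(2r^2)}\le C(t-t')^{-1/2}$, estimate \eqref{decay} follows.

\emph{Step 3: lower order terms.} Put $\rho(t)=c(t-t_0)$, with $c$ as in \eqref{decay}. The evolution defined by the left side of \eqref{modes} maps the norm $\|\cdot\|_{1/2,\rho(t')}$ to the norm $\|\cdot\|_{1/2,\rho(t)}$ with bound $C(t-t')^{-1/2}$. The right side of \eqref{modes} is uniformly bounded in these norms. The $k$-th term of the iterated Duhamel series is therefore at most
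\[
\frac{C^{k+1}(t-t_0)^{(k-1)/2}}{\Gamma((k+1)/2)}\,\|z\|_K
\]
in the norm $\|\cdot\|_{1/2,\rho(t)}$. The series converges, which proves the result with $\rho=\rho(t_1)$.
\end{proof}

\section{Proofs of the main results}\label{s5}

\subsection{Proof of Theorem~\ref{elim}}
We first show that the local density can be given any regular shape, approximately and very quickly. The passage from control to trajectories to approximate control in short time is a device used in \cite{FZ}.

\begin{lemma}\label{shape}
Let $\Pi_*\in C^3(\overline\Omega)$ with $\partial_\nu\Pi_*=0$, and let $\varepsilon>0$. From any state, and in arbitrarily short total time, one can reach a state with $\|y^w-\Pi_*\|_{C^2}<\varepsilon$ by three stages: a free solution, the insertion of some $z\in\cG^{7/10}_1$, and a free solution on an interval of positive length. The $(a,s)$-support of $z$ lies in a fixed compact subset of $\cR$.
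\end{lemma}

\begin{proof}
Since $w\not\equiv0$ on $\cR$, there is a product $\zeta(a,s)$ of a function in $C_c^\infty(a_1,a_2)$ and a Gevrey cutoff such that $\int_\cO w\zeta=1$. By Lemma~\ref{reg}, the first stage ends in a regular state $y_1$. Put $z=(\Pi_*-y_1^w)\zeta$. Then $z\in\cG_1^{7/10}$, the state $y_1+z$ is regular, and $(y_1+z)^w=\Pi_*$.

The system is autonomous, so we reset the time to $0$ at the start of each stage. By Proposition~\ref{insert}, we can insert $z$ on intervals of lengths $\theta_k\to0$. The resulting states are $U_{P_k}(\theta_k,0)(y_1+z)$. We have no useful bound on $P_k$, but the coefficients in \eqref{mom} are bounded regardless. By \eqref{dom} and \eqref{mom}, these states are bounded in $K$ and converge weakly to $y_1+z$.

Let $\tilde y_k$ be free solutions on $[0,1]$ starting from them. By Proposition~\ref{lin}(c), a subsequence converges, weakly at every time, to a free solution $\tilde y$ starting from $y_1+z$. This initial state is regular, so $\|\tilde y^w(t)-\Pi_*\|_{C^2}<\varepsilon/2$ for all small $t>0$. Fix such a $t$. By Lemma~\ref{reg}, the functions $\tilde y_k^w(t)$ are bounded in $C^{5/2}$, hence converge to $\tilde y^w(t)$ in $C^2$. Any large $k$ in the subsequence gives the result.
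\end{proof}

\begin{proof}[Proof of Theorem~\ref{elim}]
We concatenate finitely many free stages and insertions, and follow
\[
f(t)=y(t)-U_P(t,0)\big(\one_{\cO\setminus\cR'}y_0\big),\qquad f(0)=\one_{\cR'}y_0 .
\]
A free stage on $[t,t']$ gives $f(t')=U_P(t',t)f(t)$. An insertion of $z$ gives $f(t')=U_P(t',t)(f(t)+z)$. We must reach $f=0$. Every stage can be taken as short as we wish. We choose the lengths so that their sum is less than $T$ and each stage is short for the support of the function being propagated. Then $f$ stays compactly supported in $\cR$, and \eqref{keep} applies at each stage.

\emph{Step 1: make growth uneven.} Apply Lemma~\ref{shape} with $\Pi_*=\Pi$ from \eqref{eta}, and with $\varepsilon$ so small that $\|g(P)-\eta\|_{C^2}<\varepsilon_0$ at the final time $t_1$. By Lemma~\ref{reg}, the hypotheses of Proposition~\ref{mix} hold on a terminal part of the last free stage. Hence $f(t_1)\in\cG^{1/2}_\rho$ for some $\rho>0$. This radius is now fixed.

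\emph{Step 2: make growth almost uniform.} Put $\varepsilon_1=c_0\rho^2/\|g'\|_\infty$. There is $C_\Omega$ such that, for $0<t\le1$,
\begin{equation}\label{heat}
\|\nabla e^{t\Delta}h\|_\infty\le C_\Omega t^{-1/2}\|h\|_\infty,\qquad\text{and}\qquad
\|\nabla e^{t\Delta}h\|_\infty\le C_\Omega\|h\|_{C^2}\ \text{ if }\partial_\nu h=0 .
\end{equation}
Apply Lemma~\ref{shape} with $\Pi_*=0$ and $\varepsilon=\varepsilon_1/(2C_\Omega)$. At its final time $t_2$ the state is regular and $C_\Omega\|y^w(t_2)\|_{C^2}\le\varepsilon_1/2$. Since $\cG_1^{7/10}\subset\cG_\rho^{1/2}$, estimate \eqref{keep} shows that $f(t_2)\in\cG^{1/2}_\rho$ with the same $\rho$.

\emph{Step 3: remove the high frequencies.} Let $I=[t_2,t_2+\theta]$ with $\theta\le1$. Consider any frozen solution starting from $y(t_2)$, with arbitrary $P$ and with $\|u\|_\infty\le1$. By \eqref{dom}, the right side of \eqref{mom} for $v=w$ is bounded by a constant $M$ independent of $P$, $u$ and $\theta$. By \eqref{heat},
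\[
\|\nabla y^w\|_{L^\infty(\Omega\times I)}\le\varepsilon_1/2+2C_\Omega M\sqrt\theta .
\]
Let $\chi$ be a Gevrey cutoff with $\chi f(t_2)=f(t_2)$, and put
\[
z_N=-\chi(s)\sum_{|\xi|>N}f_\xi(t_2)\,e^{i\xi s}.
\]
These functions are supported in one compact set $\cR_0\subset\cR$, and $\|z_N\|_{1/2,\rho}\to0$ as $N\to\infty$. Fix $\theta$ so small that $I$ is short for $\cR_0$ and $2C_\Omega M\sqrt\theta\le\varepsilon_1/2$. Then $y^w$ always belongs to the closed convex set
\[
\cC=\{P\in L^2(\Omega\times I):\ \|\nabla P\|_\infty\le\varepsilon_1\}.
\]
Case (ii) of Proposition~\ref{control} applies to every $P\in\cC$. For $N$ large, independently of $P$, it gives a control for $z_N$ with $\|u\|_\infty\le1$. By Lemma~\ref{fix}, $z_N$ can be inserted on $I$. At time $t_3=t_2+\theta$ we get
\[
f(t_3)=U_P(t_3,t_2)\Big(\chi(s)\sum_{|\xi|\le N}f_\xi(t_2)e^{i\xi s}\Big).
\]
The function in parentheses belongs to $\cG^{7/10}_1$. By \eqref{keep}, so does $f(t_3)$.

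\emph{Step 4: remove the rest.} Insert $z=-f(t_3)$, using Proposition~\ref{insert}. This gives $f=0$. A free solution completes the interval $[0,T]$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
For small $\delta>0$ put
\[
a_1'=a_1+2\delta,\quad a_2'=a_2-2\delta,\quad s_1'=s_1+2\delta,\quad s_2'=s_2-2\delta,\quad S_1'=\frac{s_1'}{g_-},\quad S_2'=\frac{S-s_2'}{g_-},
\]
\[
T_b=\max\{A-a_2'+S_1',\,S_2'\},\qquad T_j=\max\{a_1'+S_2',\,S_1'\}.
\]
Fix $\delta$ so that $a_1'<a_2'$, $s_1'<s_2'$, $S_1'<a_2'$, $a_1'+S_2'<\hat a$ and $T_b+T_j+\delta<T$. Let $\cR'=(a_1+\delta,a_2-\delta)\times(s_1+\delta,s_2-\delta)$. Divide $[0,T]$ by points $t_k=k\theta$, with $\theta\max\{1,g_+\}<\delta$.

Apply Theorem~\ref{elim} on each subinterval. We obtain a solution $y$ on $[0,T]$, with $\|u\|_\infty<\infty$ and density $P$. Define
\[
\tilde y(t)=U_P(t,t_k)\big(\one_{\cO\setminus\cR'}y(t_k)\big),\qquad t_k<t\le t_{k+1}.
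\]
Then $\tilde y(t_{k+1})=y(t_{k+1})$, so it suffices to show that $\tilde y(T)=0$.

Call a growth curve on $[t',t]$ \emph{spared} if it lies outside $\cR'$ at every $t_k\in[t',t)$. By Proposition~\ref{lin}(b) and induction on $k$, the state $\tilde y(t)$ is carried by the end points of spared curves that start at time $0$ or at a birth of $\tilde y$. A spared curve that meets $[a_1',a_2']\times[s_1',s_2']$ ends within a further time $\theta$, since otherwise it would be in $\cR'$ at the next grid time.

Consider a spared curve with initial age $a_0\le a_2'-S_1'$. Unless it ends earlier, it enters $\{a\ge a_1',\ s\ge s_1'\}$ at an age at most $\max\{a_1',a_0+S_1'\}\le a_2'$. There are two cases.
\begin{itemize}
\item[(1)] It ends earlier, or it enters with $s\le s_2'$. Then it lasts at most $T_j+\theta$, and its age stays below $a_2'+\theta<\hat a$.
\item[(2)] It enters with $s>s_2'$. Then its age on entry is $\max\{a_0,a_1'\}$, and it ends within a further time $S_2'$. If $a_0\le a_1'$, it lasts at most $T_j$ and its age stays below $\hat a$. If $a_0>a_1'$, it lasts at most $S_2'$.
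\end{itemize}
A curve with $a_0>a_2'-S_1'$ lasts at most $A-a_2'+S_1'$.

It follows that a spared curve starting at a birth never reaches age $\hat a$, and that a spared curve starting at time $0$ can have age at least $\hat a$ only up to time $T_b$. By (H3), the birth term of $\tilde y$ vanishes after $T_b$. Curves starting at births last at most $T_j+\theta$. Hence every curve carrying $\tilde y$ has ended by time $T_b+T_j+\theta<T$, and $y(T)=\tilde y(T)=0$.

The assertion on uniqueness is Proposition~\ref{uniq}.\qed

\section{Further comments and open problems}\label{s6}

\begin{itemize}
\item \textbf{Cost and time.} Lemma~\ref{shape} uses compactness, so we obtain no estimate of the control. The controls constructed need not be small when $y_0$ is small. We also do not claim that the time \eqref{time} is minimal for a given kernel.
\item \textbf{Other growth laws.} The transport term is diagonal in the size frequency because growth is a product $\gamma(s)g(P)$. A general law $g(s,P)$ would require versions of Propositions~\ref{control} and~\ref{mix} with variable coefficients in size.
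\item \textbf{Other weights.} Hypothesis (H4) allows $w=1$ outside arbitrarily thin strips along $a=A$ and $s=S$, for suitable kernels, but not $w\equiv1$. It also requires the controlled class to take part in the competition. If only adults compete, $P$ cannot be shaped in short time, and the problem is open.
\item \textbf{Positivity and nonzero targets.} Our trajectories are allowed to change sign, and the nonlinearities are accordingly defined for all real $P$. It remains to be seen whether positive steady states of \eqref{sys} can be joined by nonnegative solutions, as is done for linear models in \cite{MTZ,SB}.
\end{itemize}

\section{Conclusion}

Under (H1)--(H4) and the geometric conditions of Theorem~\ref{main}, the age-size-space model with density-dependent growth is globally null controllable by a control localized in all three variables. The control time is computed from the lower bound on the growth rate. The dependence of growth on density rules out the usual reduction to heat equations along characteristics, but it also supplies the smoothing in size on which the proof rests.

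\begin{thebibliography}{99}

\bibitem{AA} B. Ainseba and S. Ani\c ta, Local exact controllability of the age-dependent population dynamics with diffusion, \emph{Abstr. Appl. Anal.} 6 (2001).

\bibitem{Be} K. Beauchard, Null controllability of Kolmogorov-type equations, \emph{Math. Control Signals Systems} 26 (2014).

\bibitem{BHHR} K. Beauchard, B. Helffer, R. Henry and L. Robbiano, Degenerate parabolic operators of Kolmogorov type with a geometric control condition, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015).

\bibitem{BW} M. Beck and C. E. Wayne, Metastability and rapid convergence to quasi-stationary bar states for the two-dimensional Navier--Stokes equations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 143 (2013).

\bibitem{BCZ} J. Bedrossian and M. Coti Zelati, Enhanced dissipation, hypoellipticity, and anomalous small noise inviscid limits in shear flows, \emph{Arch. Ration. Mech. Anal.} 224 (2017).

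\bibitem{CS} \`A. Calsina and J. Salda\~na, A model of physiologically structured population dynamics with a nonlinear individual growth rate, \emph{J. Math. Biol.} 33 (1995).

\bibitem{CH} D. Coble and S. He, A note on enhanced dissipation of time-dependent shear flows, \emph{Commun. Math. Sci.} 22 (2024).

\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000).

\bibitem{FY} G. Fragnelli and M. Yamamoto, Carleman estimates and controllability for a degenerate structured population model, \emph{Appl. Math. Optim.} 84 (2021).

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

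\bibitem{GP} M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Controllability results for some nonlinear coupled parabolic systems by one control force, \emph{Asymptot. Anal.} 46 (2006).

\bibitem{HT} N. Hegoburu and M. Tucsnak, Null controllability of the Lotka--McKendrick system with spatial diffusion, \emph{Math. Control Relat. Fields} 8 (2018).

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{MTZ} D. Maity, M. Tucsnak and E. Zuazua, Controllability and positivity constraints in population dynamics with age structuring and diffusion, \emph{J. Math. Pures Appl.} 129 (2019).

\bibitem{MD} J. A. J. Metz and O. Diekmann (eds.), \emph{The Dynamics of Physiologically Structured Populations}, Springer, 1986.

\bibitem{Ol} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

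\bibitem{Sim} Y. Simpor\'e, Null controllability of size-age dependent population dynamics models, arXiv:2408.05291.

\bibitem{SB} Y. Simpor\'e and U. Biccari, Controllability and positivity constraints in population dynamics with age, size structuring and diffusion, arXiv:2209.04018.

\bibitem{SEB} Y. Simpor\'e, Y. El Gantouh and U. Biccari, Null controllability for a degenerate structured population model, arXiv:2209.03645.

\bibitem{ST} Y. Simpor\'e and O. Traor\'e, Null controllability of a nonlinear age, space and two-sex structured population dynamics model, arXiv:2009.04351.

\bibitem{WY} L. S. Wang and J. Yu, Optimal harvesting of size-structured populations with environmental feedback and fixed recruitment flux, arXiv:2607.03790.

\bibitem{Webb} G. F. Webb, Population models structured by age, size, and spatial position, in \emph{Structured Population Models in Biology and Epidemiology}, Lecture Notes in Math. 1936, Springer, 2008.

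\end{thebibliography}

\end{document}
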